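# A short proof of the oracle property of penalized weighted rank regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fu, Yang, Cai and Wang (2020) stated that a weighted Wilcoxon estimator with a linearized SCAD penalty is sparse and asymptotically normal for longitudinal data. We give a short, self-contained proof in their setting, with a fixed number of covariates, bounded cluster sizes, and given bounded nonnegative weights. The argument has three parts: (1) means and variances describe the score at a fixed point; (2) rounding to a lattice carries this description to random points; (3) one subgradient inequality yields sparsity and normality together. The only limit theorem used is Lindeberg's. We make explicit two requirements absent from the original list of conditions, namely uniformity of the error densities and a Lindeberg condition on the weighted design, and we correct a summation range in the limiting covariance. Examples show that the statement is false if any one of these three amendments is omitted.

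**Keywords** Convexity · Correlated data · Oracle property · Rank regression · SCAD

## 1 Introduction

Repeated measurements on a subject are correlated and often contain outliers, which makes rank regression (Jaeckel 1972) attractive for longitudinal studies. Jung and Ying (2003) studied it for repeated measurements, and Wang and Zhao (2008) added weights for correlation and cluster size. For independent data, Wang and Li (2009) combined a weighted Wilcoxon loss with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Fu et al. (2020) brought these ideas together and stated an oracle theorem for the resulting estimator.

Their proof follows the three stages of Fan and Li (2001): a rate of convergence, sparsity, and an expansion of the estimating equations. Because the score is discontinuous, it needs a uniform linearity theorem and a quadratic approximation, for which they refer to Jung and Ying (2003), Wang and Zhao (2008) and Sievers (1983).

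Convexity offers shorter routes. Hjort and Pollard (1993) obtained consistency and normality together from a uniform convergence lemma and a lemma on the nearness of minimizers. A limit law does not give exact zeros, however, so Zou (2006) and Zou and Li (2008) followed the limit argument with a separate analysis of the optimality conditions. Fan et al. (2014) reduced the oracle property to bounds on the initial estimator and on the score at the oracle estimator, which remain to be proved for each model. Hejný et al. (2025) obtained exact patterns by comparing an estimator with its projection onto a subspace. They first established consistency, a rate and weak convergence, and they assumed a stochastic Lipschitz condition.

In this paper, the estimator is compared with its projection onto a small *disc* in the true submodel, centered at the expected linear approximation. This point is within $O_p(M^{-1/2})$ of the truth by construction, where $M$ is the sample size. One inequality then shows that the estimator equals its projection with probability tending to one, and this is both assertions of the theorem. No preliminary rate for the penalized estimator, quadratic approximation, argmin theorem or estimating equation is needed, and the oracle estimator is never analyzed.

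Several ingredients are classical. The decomposition in Lemma 1 is due to Hoeffding (1948). The fact behind Lemma 2, that pointwise linearity of a monotone score is automatically locally uniform, goes back to Brown (1985) and Ritov (1987); see also Niemiro (1992). We prove it by one rounding step, in the spirit of the discretization of Le Cam (1960). Lemma 3 merges the radial comparison of Hjort and Pollard (1993, Lemma 2) with the familiar exact-penalty comparison, of which Hejný et al. (2025) give a recent instance.

Section 2 defines the estimator and states the theorem. Section 3 gives the examples, and Sect. 4 concludes. The conditions and the complete proof are in the Appendix.

## 2 Methodology

Consider the model

$$
Y_{ik}=\beta_0+X_{ik}^T\beta^*+\epsilon_{ik},\qquad k=1,\dots,n_i,\quad i=1,\dots,N,
$$

and put $M=\sum_i n_i$. Subjects are independent, and the dependence within a subject is arbitrary. The error $\epsilon_{ik}$ has density $f_{ik}$ and distribution function $F_{ik}$. The vector $\beta^*\in\mathbb R^p$ is fixed. Its first $d$ entries, forming $\beta_{10}^*$, are nonzero, and the others are zero.

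As in the Appendix of Fu et al. (2020), the covariates and the weights $b_{ikjl}$ and $w_{ij}$ are treated as given. They may depend on $N$, and the weights are symmetric in the two observations. All limits are taken as $N\to\infty$.

### 2.1 The penalized dispersion function

Let $r=(i,k,j,l)$, with $j<i$, run over the pairs of observations from different subjects, and write

$$
c_r=b_{ikjl}w_{ij},\qquad x_r=X_{ik}-X_{jl},\qquad e_r=\epsilon_{ik}-\epsilon_{jl}.
$$

The density of $e_r$ is $g_r(t)=\int f_{ik}(t+y)f_{jl}(y)\,dy$. The weighted Wilcoxon dispersion is

$$
L_W(\beta)=M^{-2}\sum_r c_r\,|Y_{ik}-Y_{jl}-x_r^T\beta| .
$$

Given an initial estimator $\hat\beta^0$, the estimator $\hat\beta=(\hat\beta_{10}^T,\hat\beta_{20}^T)^T$ is any measurable minimizer of

$$
Q_W(\beta)=L_W(\beta)+\sum_{s=1}^p P'_\lambda(|\hat\beta_s^0|)\,|\beta_s| .
$$

Here $P'_\lambda(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$, with $a>2$ fixed, is the SCAD derivative. It equals $\lambda$ on $[0,\lambda]$ and vanishes on $[a\lambda,\infty)$. Minimizers of $L_W$ and $Q_W$ exist because both functions are nonnegative, convex and piecewise linear.

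### 2.2 Asymptotic properties

Define

$$
D_N=M^{-2}\sum_r c_r\,g_r(0)\,x_rx_r^T,\qquad V_N=M^{-3}\sum_{i=1}^N E(\zeta_i\zeta_i^T),
$$

where $g_r(0)=\int f_{ik}\,dF_{jl}$ and

$$
\zeta_i=\sum_{j\ne i}\sum_{k,l}b_{ikjl}w_{ij}(X_{ik}-X_{jl})\{F_{jl}(\epsilon_{ik})-\tfrac12\}.
$$

Let $D$ and $V$ be the limits of $D_N$ and $V_N$, with leading $d\times d$ blocks $D_{11}$ and $V_{11}$. Fu et al. (2020) print $j<i$ in the definition of $\zeta_i$. Example 1 shows that $j\ne i$ is the correct range.

Conditions A1–A5 in the Appendix require bounded cluster sizes, median-zero error differences, uniformly regular densities $g_r$, a positive definite $D$, and bounded weights with a Lindeberg condition on the design.

**Theorem 1** *Assume A1–A5, and let $\lambda\to0$ and $\sqrt M\lambda\to\infty$. Let $\hat\beta^0$ be a minimizer of $L_W$, or any estimator with $\hat\beta^0-\beta^*=o_p(\lambda)$. Then:*

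(a) *Sparsity: $P(\hat\beta_{20}=0)\to1$.*

(b) *Asymptotic normality: $\sqrt M(\hat\beta_{10}-\beta_{10}^*)\to N(0,B_{11})$ in distribution, where $B_{11}=D_{11}^{-1}V_{11}D_{11}^{-1}$.*

The original statement has the centering term $(D_{11}+\Sigma_{11})^{-1}P'_\lambda(|\beta_{10}^*|)\operatorname{sign}(\beta_{10}^*)$ and the covariance $(D_{11}+\Sigma_{11})^{-1}V_{11}(D_{11}+\Sigma_{11})^{-1}$. The matrix $\Sigma_{11}$ is diagonal with entries $P''_\lambda(|\beta_s^*|)\operatorname{sign}(\beta_s^*)$. Once $a\lambda<\min_{s\le d}|\beta_s^*|$, the centering term and $\Sigma_{11}$ are exactly zero. That statement is therefore identical to (b).

## 3 Examples

The examples explain the amendments and are not used in the proof. All have $p=d=1$ and $n_i=1$, and $\hat\beta^0$ minimizes $L_W$. Put $\tau=(4\pi)^{-1/2}$.

**Example 1 (the range of summation).** Take unit weights, $X_i=(-1)^i$ and standard normal errors. Then $D=\tau$ and $V=1/12$, so Theorem 1 gives the classical Wilcoxon variance $\pi/3$. Summing only over $j<i$ would give $V=1/36$ and the incorrect variance $\pi/9$.

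The next two examples alter Example 1 only at the subjects $i=t^3$, $t=1,2,\dots$, and keep $c_r|x_r|$ bounded. Only $O(N^{4/3})$ pairs are affected. Hence $V$ is unchanged, and the score $S(u)$ of the Appendix changes by $O(N^{-1/6})$ uniformly in $u$.

The conclusions of Lemma 1 thus persist with $\tau$ in place of $D$. The rest of the proof uses only those conclusions and convexity, so the limiting variance is still $\pi/3$. Yet in both examples $D_N$ has a finite limit larger than $\tau$, so the formula in (b) fails. Both satisfy the conditions C1–C5 printed in Fu et al. (2020).

**Example 2 (uniformity in A3).** Multiply $\epsilon_{t^3}$ by $t^{-4}$. A pair of altered subjects $t^3$ and $t'^3$ has $g_r(0)=\{2\pi(t^{-8}+t'^{-8})\}^{-1/2}$, and pairs with only one altered subject are negligible. A Riemann sum gives

$$
D_N\to\tau+\int_0^1\!\!\int_0^1\{2\pi(x^{-8}+y^{-8})\}^{-1/2}\,dx\,dy .
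$$

All of A1–A5 hold except A3.

**Example 3 (the Lindeberg condition in A5).** Set $X_{t^3}=t^2$ and use the weights $h_ih_j$, where $h_{t^3}=t^{-2}$ and $h_i=1$ otherwise. Then

$$
D_N=\tau N^{-2}\Big\{\sum_i h_i\sum_i h_iX_i^2-\Big(\sum_i h_iX_i\Big)^2\Big\}\to\tfrac43\tau .
$$

All of A1–A5 hold except the last requirement of A5.

## 4 Conclusion

For fixed $p$ and under A1–A5, the oracle property follows from the behavior of the score at fixed points and one subgradient inequality. The rank structure and the correlation within subjects enter only through Lemma 1. Weights estimated from the responses are not covered here, nor are they covered by the original proof, which takes the weights as given.

## Appendix

We write $|\cdot|$ for the Euclidean norm and $C$ for constants that do not depend on $N$.

**A1** The cluster sizes satisfy $n_i\le m$ for a fixed $m$.

**A2** $P(e_r\le0)=1/2$ for every $r$.

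**A3** The $g_r$ are uniformly bounded, and $\omega(t)=\sup_{N,r}\sup_{|y|\le t}|g_r(y)-g_r(0)|\to0$ as $t\to0$.

**A4** $D_N\to D$ and $V_N\to V$, and $D$ is positive definite.

**A5** $0\le c_r\le C$, $\;M^{-2}\sum_r c_r|x_r|^2\le C$, and for every $\eta>0$,

$$
M^{-2}\sum_r c_r|x_r|^2I(|x_r|>\eta\sqrt M)\to0 .
$$

Conditions A1, A2 and A4 are C1, C2 and C4 of Fu et al. (2020), together with the existence of the limits in their statement. Their C5 concerns the penalty and holds automatically for SCAD.

Condition A3 replaces their C3, the absolute continuity of $f_{ik}$. It holds if C3 holds uniformly, since uniformly equicontinuous densities are uniformly bounded and $g_r$ inherits their bound and modulus of continuity. It also holds if there are finitely many marginal laws with square-integrable densities, by the Cauchy–Schwarz inequality and the continuity of translation in $L^2$. For bounded nonnegative weights, A5 follows from the usual design conditions $M^{-1}\sum_{i,k}|X_{ik}|^2=O(1)$ and $\max_{i,k}|X_{ik}|=o(\sqrt M)$.

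Define the rescaled loss and its score by

$$
G(u)=\tfrac M2L_W(\beta^*+u/\sqrt M)=\frac1{2M}\sum_r c_r\,|e_r-x_r^Tu/\sqrt M|,
$$

$$
S(u)=M^{-3/2}\sum_r c_rx_r\{I(e_r\le x_r^Tu/\sqrt M)-\tfrac12\},
$$

and put $R(u)=S(u)-S(0)-Du$. Since $I(e\le t)-\frac12$ is a subgradient of $t\mapsto|e-t|/2$, we have

$$
G(u)-G(v)\ge S(v)^T(u-v)\qquad\text{for all }u,v. \tag{1}
$$

**Lemma 1** *Under A1–A5,* (i) *$S(0)\to N(0,V)$ in distribution, and* (ii) *$R(u)=o_p(1)$ for each fixed $u$.*

**Proof** Suppose that the variables $\xi_r$ are centered and that each is correlated with at most $K$ of them, itself included. Bounding the nonzero cross terms by $2y^Tz\le|y|^2+|z|^2$ and using $c_r\le C$ gives

$$
E\Big|M^{-3/2}\sum_r c_rx_r\xi_r\Big|^2\le CKM^{-3}\sum_r c_r|x_r|^2E\xi_r^2 . \tag{2}
$$

(i) Define $\xi_r$ by

$$
I(e_r\le0)-\tfrac12=\{F_{ik}(\epsilon_{jl})-\tfrac12\}-\{F_{jl}(\epsilon_{ik})-\tfrac12\}+\xi_r .
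$$

By A2, both terms in braces are centered. Hence the bounded variable $\xi_r$ has conditional mean zero given the errors of subject $i$, and also given those of subject $j$. It follows that $\xi_r$ and $\xi_{r'}$ are uncorrelated unless $r$ and $r'$ involve the same two subjects. Applying (2) with $K=m^2$, and collecting the terms in braces by subject, we get

$$
S(0)=-M^{-3/2}\sum_i\zeta_i+O_p(M^{-1/2}).
$$

The $\zeta_i$ are independent and centered. Each subject occurs in at most $mM$ pairs, so for every $\eta>0$,

$$
M^{-3/2}\max_i|\zeta_i|\le C\eta+\eta^{-1}M^{-2}\sum_r c_r|x_r|^2I(|x_r|>\eta\sqrt M)=C\eta+o(1).
$$

The summands $M^{-3/2}\zeta_i$ are thus bounded by constants tending to zero, and their covariances sum to $V_N\to V$. Lindeberg's central limit theorem gives (i).

(ii) Put $t_r=x_r^Tu/\sqrt M$ and $\Delta_r=I(e_r\le t_r)-I(e_r\le0)$. Then $S(u)-S(0)=M^{-3/2}\sum_rc_rx_r\Delta_r$. By A3,

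$$
|E\Delta_r-t_rg_r(0)|\le|t_r|\,\omega(|t_r|),\qquad E\Delta_r^2\le\min(1,C|t_r|).
$$

A pair shares a subject with at most $2mM$ pairs, so (2) applies to $\Delta_r-E\Delta_r$ with $K=2mM$. Therefore

$$
|ER(u)|\le|(D_N-D)u|+|u|\,M^{-2}\sum_r c_r|x_r|^2\,\omega(|t_r|),
$$

$$
E|R(u)-ER(u)|^2\le CM^{-2}\sum_r c_r|x_r|^2\min(1,C|t_r|).
$$

In each sum the last factor is bounded, and on $|x_r|\le\eta\sqrt M$ it is uniformly small when $\eta$ is small. By A4 and A5, both right-hand sides tend to zero. ∎

**Lemma 2** *Under A1–A5, $R(u)=o_p(1)$ for every sequence of random vectors $u=O_p(1)$.*

**Proof** Fix $\delta>0$ and round $u$ in the direction of $R(u)$. That is, let $v_s$ be the multiple of $\delta$ in $[u_s+\delta,u_s+2\delta)$ if $R_s(u)\ge0$, and the one in $(u_s-2\delta,u_s-\delta]$ otherwise. With probability arbitrarily close to one, $v$ lies in a fixed finite set. Hence $R(v)=o_p(1)$ by Lemma 1(ii).

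Adding (1) to the same inequality with $u$ and $v$ interchanged gives $(v-u)^T\{S(v)-S(u)\}\ge0$. Thus

$$
\delta\|R(u)\|_1\le(v-u)^TR(u)\le(v-u)^TR(v)+(v-u)^TD(v-u).
$$

Since $|v-u|\le2\sqrt p\,\delta$, we obtain $\|R(u)\|_1\le o_p(1)+4p\|D\|\delta$, and $\delta$ is arbitrary. ∎

In the next lemma, the subscripts 1 and 2 denote the first $q$ and the last $p-q$ coordinates, and $D_{11}$ is the leading $q\times q$ block of $D$. Terms involving an empty block are omitted.

**Lemma 3** *Assume A1–A5 and let $\mu\to\infty$. Suppose that, with probability tending to one, $\hat u$ minimizes $G(u)+\mu\|u_2\|_1$. Then $P(\hat u_2=0)\to1$ and $\hat u_1=-D_{11}^{-1}S_1(0)+o_p(1)$.*

**Proof** Put $z=-D_{11}^{-1}S_1(0)$, which is $O_p(1)$ by Lemma 1(i). Fix $\delta>0$, and let $v$ be the point nearest to $\hat u$ in the disc

$$
\{u:\ |u_1-z|\le\delta,\ u_2=0\}.
$$

Whatever $\hat u$ is, $v=O_p(1)$. Lemma 2 therefore gives

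$$
S_1(v)=D_{11}(v_1-z)+R_1(v),\qquad R_1(v)=o_p(1),\qquad S_2(v)=O_p(1).
$$

Either $\hat u_1=v_1$, or $|v_1-z|=\delta$ and $\hat u_1-v_1$ is a positive multiple of $v_1-z$. In both cases

$$
(\hat u_1-v_1)^TD_{11}(v_1-z)\ge\gamma\delta\,|\hat u_1-v_1|,
$$

where $\gamma>0$ is the smallest eigenvalue of $D_{11}$. On the event that $\hat u$ is a minimizer, (1) now gives

$$
\begin{aligned}
0&\ge G(\hat u)+\mu\|\hat u_2\|_1-G(v)\\
&\ge\{\gamma\delta-|R_1(v)|\}\,|\hat u_1-v_1|+\{\mu-|S_2(v)|\}\,\|\hat u_2\|_1 .
\end{aligned}
$$

With probability tending to one, both expressions in braces are positive, which forces $\hat u=v$. Then $\hat u_2=0$ and $|\hat u_1-z|\le\delta$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1** If $\hat\beta^0$ minimizes $L_W$, then $\sqrt M(\hat\beta^0-\beta^*)$ minimizes $G$ and is $O_p(1)$ by Lemma 3 with $q=p$. So in every case $\hat\beta^0-\beta^*=o_p(\lambda)$.

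Since $\lambda\to0$, with probability tending to one we have $|\hat\beta_s^0|>a\lambda$ for $s\le d$ and $|\hat\beta_s^0|\le\lambda$ for $s>d$. On this event, with $q=d$,

$$
\tfrac M2Q_W(\beta^*+u/\sqrt M)=G(u)+\tfrac12\sqrt M\lambda\,\|u_2\|_1 .
$$

Apply Lemma 3 to $\hat u=\sqrt M(\hat\beta-\beta^*)$ with $\mu=\sqrt M\lambda/2$. It gives (a), together with

$$
\sqrt M(\hat\beta_{10}-\beta_{10}^*)=-D_{11}^{-1}S_1(0)+o_p(1).
$$

Lemma 1(i) then gives (b). ∎

**Remark** Fu et al. (2020) derive $Q_W$ by linearizing the nonconvex criterion $L_W(\beta)+\sum_sP_\lambda(|\beta_s|)$. With probability tending to one, $\hat\beta$ is also a local minimizer of that criterion. Indeed, suppose that the event in the last proof occurs, that $\hat\beta_{20}=0$, and that $|\hat\beta_s|>a\lambda$ for $s\le d$. Then the two criteria differ by a constant in a neighborhood of $\hat\beta$.
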